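\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GI}{\mathsf{GI}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\dtv}{d_{\mathsf{TV}}}
\newcommand{\cmax}{c_{\mathsf{max}}}
\newcommand{\Csum}{C_{\mathsf{sum}}}
\newcommand{\Cind}{C_{\mathsf{ind}}}

\title{On Poisson Approximation in Queue-Length Sensitive Systems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seo, Chatterjee, and Varshney bounded the gap between the sum capacity of a queue-length dependent channel shared by many sparse users and the capacity of the single-user $\M/\GI/1$ channel. We give a short proof of their bound, both per symbol and per unit time. The setting is theirs: finite alphabets, independent stationary renewal users with continuous inter-arrival laws, a stable first-come first-served queue with i.i.d.\ service times, and timing known only to the receivers.

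The proof rests on Little's law for the job in service. This identity expresses the queue-lengths seen by arrivals through one random variable observed at a fixed time. It also fixes the mean idle time, from which a single inequality bounds the probability that the queue never empties in a window. The constant in the sparsity term is explicit, the users need not be identically distributed, and no second moments are required.
\end{abstract}

\section{Introduction}
A congested system may damage information as well as delay it. Routers degrade packets when their buffers fill, and people make more mistakes when work piles up. Chatterjee, Seo, and Varshney \cite{CSV} modeled this effect by a channel whose noise depends on the length of a queue. Seo, Chatterjee, and Varshney \cite{SCV} then let $K$ users share the queue, each sending symbols on its own renewal process.

The superposed arrivals are generally not renewal, so the capacity is hard to evaluate. The main result of \cite{SCV}, Thm.~3 there, says that for independent, identically distributed, sparse users and a stable queue, the superposition $\Phi_K$ can be replaced by a Poisson process $\Phi^*$:
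\begin{align*}
|\Csum(\Phi_K)-C(\Phi^*)|\le \cmax\bigl(4\epsilon+O(g(K,B))\bigr)\quad\text{[bits/sym]},
\end{align*}
with a companion bound per unit time. Here $B$ is a time window chosen according to $\epsilon$, the quantity $g(K,B)$ is small when the users are sparse on $B$, and $\cmax$ bounds the information in one symbol.

Comparing the two inputs on $B$ is classical. Two difficulties remain: the queue remembers what happened before $B$, and capacity depends on what arrivals see, whereas the inputs are compared on a fixed window. We resolve both by asking which job is in service at a fixed time, and how long a queue that job found on arrival.
\begin{itemize}
\item By Little's law, the distribution of the answer is proportional to the distribution seen by arrivals (Lem.~\ref{lem:little}). So it suffices to make the two queues agree at the end of $B$.
\item By the same identity, the mean idle fraction is one minus the load. An input that brings close to its mean amount of work cannot leave the server idle much more than this. The idle fraction is therefore rarely zero, so the queue usually empties in $B$ and forgets its past (Lem.~\ref{lem:idle}).
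\end{itemize}
These two lemmas and a coupling of the inputs give the theorem by a union bound. We also prove the capacity formula that is needed, so no result of \cite{SCV} or \cite{CSV} is assumed.

The idea of working on a window and discarding the past at an empty point is taken from \cite{SCV}, which follows \cite{FKAS}. The proof in \cite{SCV} treats each user's arrivals through Harris recurrence of a piecewise-deterministic Markov process, under a second-moment condition. It then uses convergence of the last empty point before the origin, inferred from local convergence of the inputs by data processing. That inference needs further support, since emptiness of a stationary queue depends on the whole past. The present proof needs neither the Markov process nor convergence of empty points.

The remote past can also be handled by general continuity theorems for stationary queues \cite{Borovkov76,Borovkov78,FKAS}. We do not use them, but the principle that a first-moment condition controls the past goes back to Borovkov, and Lem.~\ref{lem:idle} is an elementary finite-window form of it. Poisson limits for queues with superposed input were studied by Albin \cite{Albin}, by simulation, and by Cao and Ramanan \cite{CaoR}, for overflow probabilities. The limit for the input alone is due to Grigelionis \cite{Grigelionis}, and \cite{ChenX} gives error bounds by Stein's method. Our coupling is the standard argument for Le Cam's inequality \cite{LeCam}. Our coding argument is the standard one for a state known at the receiver, as in \cite{CSV}.

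Sec.~\ref{sec:model} states the textbook facts we use and the model. Sec.~\ref{sec:multi} gives the capacity formula, the coupling, and the approximation theorem, and Sec.~\ref{sec:conclusion} concludes. Two routine proofs are in the appendices.

\section{Preliminaries and System Model}\label{sec:model}
\subsection{Point Processes}
An \emph{input} $\Phi$ is a simple stationary point process on $\mathbb{R}$ in which each point, or \emph{job}, carries a user label $k\in[1:K]$ and a positive service time. User $k$ has rate $\nu_k\in(0,\infty)$, and $\mathcal{T}_t\Phi$ is the input with the origin moved to $t$. We write $\dtv$ for total variation distance, which is one minus the mass that two probability laws have in common.

We use three classical facts. Each concerns one fixed input and involves no uniformity in $K$.
\begin{enumerate}
\item[(F1)] \emph{Steady state} \cite{Loynes}, \cite[Ch.~2]{BB}. Suppose $\Phi$ is ergodic and brings less than one unit of work per unit time on average. Then the single-server queue has a unique finite stationary version. Its state at time $t$ is a fixed function of the restriction of $\mathcal{T}_t\Phi$ to $(-\infty,0]$, and it is empty at arbitrarily early and arbitrarily late times.

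\item[(F2)] \emph{Palm law} \cite[Ch.~1]{BB}. Let $t_i$ be the arrival times of user $k$. The law $\Prob_k$ of the input seen from a typical arrival of this user satisfies Campbell's formula,
\begin{align*}
\E\sum_i f(t_i,\mathcal{T}_{t_i}\Phi)=\nu_k\int_{\mathbb{R}}\E_k[f(s,\Phi)]\,ds,\qquad f\ge0.
\end{align*}
If $\Phi$ is ergodic, then $(\mathcal{T}_{t_i}\Phi)_i$ is stationary and ergodic under $\Prob_k$. Service times that are i.i.d.\ and independent of the labeled arrival times remain so under $\Prob_k$, with the same law.

\item[(F3)] \emph{Renewal theorem} \cite[Ch.~V]{Asmussen}. Consider a renewal process whose inter-arrival law is non-lattice with finite mean. For any initial delay, the time from $t$ to the next arrival converges in distribution, as $t\to\infty$, to its stationary law.
\end{enumerate}

\subsection{System Model}\label{sec:system}
The users send on independent stationary renewal processes $\Phi_{K1},\ldots,\Phi_{KK}$. The inter-arrival law of user $k$ is continuous with finite mean $1/\nu_k$. Service times are positive, i.i.d.\ with law $P^S$ and finite mean $1/\mu$, and independent of the arrivals. The labeled superposition $\Phi_K$ feeds one first-come first-served server with an unlimited buffer. Put
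\begin{align*}
\lambda_K:=\sum_k\nu_k,\qquad w_k:=\frac{\nu_k}{\lambda_K},\qquad \rho_K:=\frac{\lambda_K}{\mu},
\end{align*}
and assume stability, $\rho_K<1$.

Each job carries one code symbol from a finite alphabet $\mathcal{X}$. If the job finds $q$ others in the system, its symbol passes through a channel $W_q$ with finite output alphabet $\mathcal{Y}$, using fresh noise. Each receiver knows the arrival and departure times of all jobs, and hence the queue-lengths. The encoders know only their statistics. Let $I(P_X,W_q)$ denote mutual information, and let $\cmax:=\sup_q\max_{P_X}I(P_X,W_q)$.

The queue is in steady state, and a codeword starts at a typical arrival of its user. (Starting from an empty queue gives the same capacities; see App.~\ref{app:coding}.) A rate of $R$ bits per symbol for user $k$ is $\nu_kR$ bits per unit time. We write $\Cind(\Phi_{Kk})$ for the capacity of user $k$. The sum capacity $\Csum(\Phi_K)$ per unit time is the supremum of achievable total rates, and dividing it by $\lambda_K$ gives its value per symbol.

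The reference system has a single user with Poisson input $\Phi^*$ of rate $\lambda\in(0,\mu)$, and the same $P^S$ and $W_q$. Its load is $\rho:=\lambda/\mu$ and its capacity is $C(\Phi^*)$. A star marks its other quantities.

\section{Multiuser Input: Comparison with the $\M/\GI/1$ Queue}\label{sec:multi}
\subsection{Coding Theorem}
\begin{lem}\label{lem:ergodic}
The input $\Phi_K$ is ergodic.
\end{lem}
\begin{IEEEproof}
See App.~\ref{app:ergodic}.
\end{IEEEproof}

By (F1) and (F2), the queue-lengths $Q_1,Q_2,\ldots$ found by the jobs of user $k$ are stationary and ergodic under $\Prob_k$. Let $\pi_{Kk}$ be their common law, and let $\pi^*$ be the corresponding law for $\Phi^*$.

\begin{prop}\label{prop:coding}
Let $c(\pi):=\max_{P_X}\sum_q\pi(q)I(P_X,W_q)$. In bits per symbol,
\begin{align*}
\Cind(\Phi_{Kk})=c(\pi_{Kk}),\qquad \Csum(\Phi_K)=\sum_kw_k\,c(\pi_{Kk}),\qquad C(\Phi^*)=c(\pi^*).
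\end{align*}
\end{prop}
\begin{IEEEproof}
See App.~\ref{app:coding}.
\end{IEEEproof}

Since $0\le I(P_X,W_q)\le\cmax$, it follows that
\begin{align}\label{eq:lipschitz}
|\Csum(\Phi_K)-C(\Phi^*)|\le\cmax\sum_kw_k\,\dtv(\pi_{Kk},\pi^*)\quad\text{[bits/sym]}.
\end{align}

\subsection{Poisson Approximation}
We measure sparsity by the quantities introduced in \cite{SCV}.
\begin{defi}
For a bounded interval $B$ of length $|B|>0$, let $N_{Kk}(B)$ count the arrivals of user $k$ in $B$, and set
\begin{align*}
\lambda_{Kk}&:=\frac{\Prob[N_{Kk}(B)=1]}{|B|}, &
g_1(K,B)&:=\sum_k\E\bigl[N_{Kk}(B)\one\{N_{Kk}(B)\ge2\}\bigr],\\
g_2(K)&:=\max_k\lambda_{Kk}, &
g(K,B)&:=\max\{g_1(K,B),\,|B|^2g_2(K)\}.
\end{align*}
\end{defi}
The dependence of $\lambda_{Kk}$ and $g_2$ on $B$ is left implicit. As $\E[N_{Kk}(B)]=\nu_k|B|$, we have
\begin{align}\label{eq:rates}
\lambda_K=\sum_k\lambda_{Kk}+\frac{g_1(K,B)}{|B|}.
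\end{align}

From now on, give the jobs of $\Phi^*$ independent labels with law $(w_k)$. This does not affect its queue, and it splits $\Phi^*$ into independent Poisson users of rates $\lambda w_k$.

\begin{lem}\label{lem:coupling}
The inputs $\Phi_K$ and $\Phi^*$ can be coupled so that their arrival times, labels, and service times agree on $B$, except with probability at most
\begin{align*}
\delta:=(1+\mu)\,g(K,B)+|B|\,|\lambda_K-\lambda|.
\end{align*}
\end{lem}
\begin{IEEEproof}
Put $m_k:=\nu_k|B|$ and $p_k:=\lambda_{Kk}|B|$. Compare the law of user $k$'s arrival times in $B$ with that of a Poisson process of rate $\nu_k$. By Markov's inequality, both give mass at least $1-m_k$ to the empty configuration. For a Borel set $B'\subset B$, the event that there is exactly one point and it lies in $B'$ has probability at most $\nu_k|B'|$ under the first law, and exactly $e^{-m_k}\nu_k|B'|$ under the second. So on one-point configurations both laws dominate $e^{-m_k}$ times the first, a measure of mass $e^{-m_k}p_k$. Their distance is therefore at most
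\begin{align*}
m_k-e^{-m_k}p_k\le(m_k-p_k)+m_kp_k.
\end{align*}
Changing the Poisson rate from $\nu_k$ to $\lambda w_k$ adds at most $w_k|B||\lambda_K-\lambda|$, the mean number of points inserted or deleted. These bounds sum to at most $\delta$, because $\sum_k(m_k-p_k)=g_1(K,B)$ and $\sum_km_kp_k\le\mu|B|^2g_2(K)$.

Couple each pair maximally, independently over $k$, and extend each process outside $B$ by its conditional law. When the labeled arrivals in $B$ agree, give them the same service times.
\end{IEEEproof}

\subsection{Capacity Approximation}
Set $Z(t):=(k,q)$ if the job in service at time $t$ belongs to user $k$ and found $q$ jobs when it arrived. Set $Z(t):=\emptyset$ if the system is empty. The next lemma is Little's law \cite{Little} for the server, applied to one class of jobs at a time.

\begin{lem}\label{lem:little}
For every $t$,
\begin{align*}
\Prob[Z(t)=(k,q)]=\rho_Kw_k\pi_{Kk}(q),\qquad \Prob[Z(t)=\emptyset]=1-\rho_K.
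\end{align*}
\end{lem}
\begin{IEEEproof}
A job that arrives at time $s$, waits $V$, and needs service $S$ occupies the server during $[s+V,s+V+S)$. Let $Q$ be the queue-length it finds. Campbell's formula gives
\begin{align*}
\Prob[Z(t)=(k,q)]=\nu_k\,\E_k\int_{\mathbb{R}}\one\{Q=q,\ s+V\le t<s+V+S\}\,ds=\nu_k\,\E_k[S\,\one\{Q=q\}].
\end{align*}
Since $Q$ is determined by earlier jobs, it is independent of $S$. The right side is thus $\nu_k\pi_{Kk}(q)/\mu$, which is the first claim. Summing over $k$ and $q$ gives the second.
\end{IEEEproof}

By stationarity we may take $B=[0,T]$. Let $U(t)$ be the total service time of the jobs arriving in $(0,t]$, and define the \emph{work deficit}
\begin{align*}
D:=\frac1T\sup_{0\le t\le T}\bigl(\rho t-U(t)\bigr).
\end{align*}
It lies in $[0,\rho]$ and depends only on the input in $B$. For Poisson input, the strong law gives $U^*(t)/t\to\rho$, so $D^*\to0$ almost surely as $T\to\infty$. By bounded convergence,
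\begin{align}\label{eq:eta}
\eta(T):=\E[D^*]\to0\quad\text{as }T\to\infty.
\end{align}
The function $\eta$ depends only on $\lambda$ and $P^S$.

\begin{lem}\label{lem:idle}
Let $\mathcal{E}$ be the event that the system is empty at some time in $B$. Then
\begin{align*}
(1-\rho)\,\Prob[\mathcal{E}^c]\le\E[D]+\rho_K-\rho.
\end{align*}
\end{lem}
\begin{IEEEproof}
Let $F$ be the fraction of $B$ during which the server is idle. If the system is empty at $t\in B$, the work $U(t)$ has been completed within $(0,t]$. The idle time in $[0,t]$ is then at most $t-U(t)\le(1-\rho+D)T$. No idle time in $B$ comes after the supremum of such $t$, and $F=0$ if there is no such $t$. Hence
\begin{align}\label{eq:key}
F\le(1-\rho)\one_{\mathcal{E}}+D.
\end{align}
Take expectations, using $\E[F]=1-\rho_K$ from Lem.~\ref{lem:little}.
\end{IEEEproof}

We can now prove the main result.

\begin{thm}\label{thm:main}
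Fix $P^S$, $\lambda\in(0,\mu)$, and $\epsilon>0$. There is a number $T_0$, depending only on these, such that for every system as in Sec.~\ref{sec:system} and every bounded interval $B$ with $|B|\ge T_0$,
\begin{align}
|\Csum(\Phi_K)-C(\Phi^*)|&\le\cmax\Delta &&\text{\textup{[bits/sym]}},\label{eq:sym}\\
|\Csum(\Phi_K)-C(\Phi^*)|&\le|\lambda_K-\lambda|\,\cmax+\lambda\cmax\Delta &&\text{\textup{[bits/time]}},\label{eq:time}
\end{align}
where
\begin{align*}
\Delta:=4\epsilon+\frac{(1+\mu)\,g(K,B)+2|B|\,|\lambda_K-\lambda|}{\rho(1-\rho)}.
\end{align*}
In particular, under the normalization $\sum_k\lambda_{Kk}=\lambda$ of \cite{SCV},
\begin{align}\label{eq:source}
|\lambda_K-\lambda|=\frac{g_1(K,B)}{|B|},\qquad \Delta\le4\epsilon+\frac{3+\mu}{\rho(1-\rho)}\,g(K,B),
\end{align}
so \eqref{eq:sym} and \eqref{eq:time} give both bounds of \cite[Thm.~3]{SCV}.
\end{thm}
\begin{IEEEproof}
By \eqref{eq:eta}, choose $T_0\ge1/\mu$ such that $\eta(T)\le2\epsilon\rho(1-\rho)$ for all $T\ge T_0$. Take $B=[0,T]$ with $T\ge T_0$, couple the inputs by Lem.~\ref{lem:coupling}, and write $Z:=Z(T)$ and $Z^*:=Z^*(T)$.

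Suppose the inputs agree on $B$ and each system is empty at some time in $B$. The system with the larger workload at time $0$ has at least as much work throughout $B$, so when it is empty, both are. From then until $T$ the two systems hold the same jobs, and these jobs find the same queue-lengths. Thus $Z=Z^*$.

The coupling also gives $\E[D]\le\eta(T)+\rho\delta$. Applying Lem.~\ref{lem:idle} to each system, we obtain
\begin{align}\label{eq:union}
\Prob[Z\ne Z^*]\le\delta+\frac{\eta(T)+\rho\delta+\rho_K-\rho}{1-\rho}+\frac{\eta(T)}{1-\rho}
=\frac{2\eta(T)+\delta+\rho_K-\rho}{1-\rho}\le\rho\Delta,
\end{align}
where the last step uses $\rho_K-\rho\le T|\lambda_K-\lambda|$.

Let $r:=\max\{\rho,\rho_K\}$. By Lem.~\ref{lem:little} and the independence of the Poisson labels, $Z$ and $Z^*$ take the value $(k,q)$ with probabilities $\rho_Kw_k\pi_{Kk}(q)$ and $\rho w_k\pi^*(q)$. One of them differs from $\emptyset$ with probability $r$, so
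\begin{align*}
r-\Prob[Z\ne Z^*]\le\Prob[Z=Z^*\ne\emptyset]
\le r\sum_{k,q}w_k\min\{\pi_{Kk}(q),\pi^*(q)\}
=r-r\sum_kw_k\,\dtv(\pi_{Kk},\pi^*).
\end{align*}
With \eqref{eq:union} and $r\ge\rho$, this yields $\sum_kw_k\dtv(\pi_{Kk},\pi^*)\le\Delta$. Now \eqref{eq:lipschitz} gives \eqref{eq:sym}.

If $a,b\in[0,\cmax]$ are the two capacities per symbol, then $|\lambda_Ka-\lambda b|\le|\lambda_K-\lambda|\cmax+\lambda|a-b|$, which gives \eqref{eq:time}. Finally, \eqref{eq:source} follows from \eqref{eq:rates} and $g_1\le g$.
\end{IEEEproof}

For identically distributed users, each individual capacity equals the sum capacity per symbol and is $1/K$ of it per unit time. The individual bounds of \cite{SCV} therefore follow too, as does the many-user limit.

\begin{cor}
Consider a sequence of systems as in Sec.~\ref{sec:system} with fixed $P^S$ and $(W_q)$. If $\lambda_K\to\lambda\in(0,\mu)$ and $g(K,B)\to0$ for every bounded interval $B$, then $\Csum(\Phi_K)\to C(\Phi^*)$, both per symbol and per unit time.
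\end{cor}
\begin{IEEEproof}
In Thm.~\ref{thm:main}, fix $\epsilon$ and $B$ and let $K\to\infty$. Then let $\epsilon\to0$.
\end{IEEEproof}

\begin{remark}
If $\E[S^2]<\infty$, the window length is explicit as well. The martingale $\rho t-U^*(t)$ has variance $\lambda t\,\E[S^2]$, so Doob's inequality gives $\eta(T)\le2\sqrt{\lambda\E[S^2]/T}$. Hence $T_0=O(\epsilon^{-2})$ suffices as $\epsilon\to0$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have reproved the capacity approximation of \cite{SCV} for independent renewal users with continuous inter-arrival laws sharing a stable queue. Beyond the capacity formula, the proof uses a coupling on one window, Little's law for the job in service, and the pathwise inequality \eqref{eq:key}. The only limit taken in the comparison is the law of large numbers for the Poisson input. This is why one window works for every number of users, identical or not, and why first moments are enough.

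\appendices
\section{Proof of Lem.~\ref{lem:ergodic}}\label{app:ergodic}
We recall why a single user's marked process $\Psi$ is mixing. Let $R_t$ be the time from $t$ to its next arrival. Let $f$ and $h$ be bounded functions of its restrictions to $(-\infty,0]$ and $(0,\infty)$, and let $\psi(x)$ be the mean of $h$ when the first arrival after $0$ is at $x$. By the renewal property,
\begin{align*}
\E[f(\Psi)\,h(\mathcal{T}_t\Psi)]=\E[f(\Psi)\,\psi(R_t)],\qquad t\ge0.
\end{align*}
For bounded continuous $\psi$, apply (F3) conditionally on $R_0$ and the past. The right side then tends to $\E[f]\,\E[\psi(R_0)]$. Since all $R_t$ have the same law, approximation in $L^1$ of that law extends this limit to bounded measurable $\psi$. The limit equals $\E[f]\,\E[h]$.

Any two bounded functions of bounded time windows can be shifted into the forms $f$ and $h$, and such functions are dense in $L^2$. So $\Psi$ is mixing. By independence, the same limit holds for products of functions of the separate users, and these span a dense subspace. Thus $\Phi_K$ is mixing, and hence ergodic.

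\section{Proof of Prop.~\ref{prop:coding}}\label{app:coding}
Fix user $k$. Let $\Theta$ denote all arrival and departure times. It determines the $Q_i$ and is independent of the messages.

For the converse, take a code of length $n$ with uniform message $J$. The noise is memoryless given $\Theta$, and $X_i$ is independent of $Q_i\sim\pi_{Kk}$. Hence
\begin{align*}
I(J;Y^n,\Theta)&=H(Y^n|\Theta)-H(Y^n|J,\Theta)
\le\sum_{i=1}^n\bigl(H(Y_i|Q_i)-H(Y_i|X_i,Q_i)\bigr)\\
&=\sum_{i=1}^n\sum_q\pi_{Kk}(q)I(P_{X_i},W_q)\le n\,c(\pi_{Kk}).
\end{align*}
By Fano's inequality, no rate above $c(\pi_{Kk})$ is achievable.

For achievability, draw the $X_i$ i.i.d.\ from a maximizing $P_X$. The sequence $(Q_i,X_i,Y_i)$ is a coordinatewise function of a stationary ergodic sequence and an independent i.i.d.\ sequence, so it is stationary and ergodic. The information density between $X^n$ and $(Y^n,Q^n)$ is
\begin{align*}
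\imath_n=\sum_{i=1}^n\log_2\frac{W_{Q_i}(Y_i|X_i)}{\sum_xP_X(x)W_{Q_i}(Y_i|x)}.
\end{align*}
Each term has mean $c(\pi_{Kk})$ and absolute mean at most $2\log_2|\mathcal{Y}|$. So $\imath_n/n\to c(\pi_{Kk})$ almost surely by the ergodic theorem. Feinstein's lemma \cite[Thm.~1]{VerduH} provides, for any $M$ and $\gamma>0$, a code with $M$ words and error probability at most $\Prob_k[\imath_n\le\log_2M+\gamma]+2^{-\gamma}$. Taking $\gamma=\sqrt n$ achieves every rate below $c(\pi_{Kk})$.

No user's channel depends on the symbols sent by the others, so all users can approach their capacities simultaneously. The sum capacity per unit time is therefore $\sum_k\nu_kc(\pi_{Kk})$. The formula for $\Phi^*$ is the case of one Poisson user.

\begin{remark}
The capacities are the same if the queue starts empty at time $0$ and each codeword starts at its user's next arrival. This queue coincides with the stationary one once the latter empties, so only finitely many $Q_i$ change, and we may work with the stationary queue. Let $A_j$ be the inter-arrival time of user $k$ that ends at its $j$th job. By Campbell's formula, the input seen from the first job has density $\nu_kA_1$ with respect to $\Prob_k$. Almost sure limits are thus unchanged, which gives achievability. Moreover,
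\begin{align*}
\Prob[Q_i=q]-\pi_{Kk}(q)=\E_k[(\nu_kA_1-1)\one\{Q_i=q\}]=\E_k[(\nu_kA_{2-i}-1)\one\{Q_1=q\}].
\end{align*}
The variables $\nu_kA_j-1$ are i.i.d., integrable, and centered under $\Prob_k$, so this tends to $0$ by truncation and Bessel's inequality. The law of $Q_i$ therefore tends to $\pi_{Kk}$ in total variation, and the converse bound changes by $o(n)$.
\end{remark}

\end{document}
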